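\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ud}{\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\lp}{\bar\varphi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\scal}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Bang--bang trajectories with multiple switches and boundary arcs:
strong local optimality under first order state constraints}
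\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Poggiolini and Spadini on bang-bang extremals with a double
switch is extended to control-affine Mayer problems with several inputs and
several first order state constraints. The extremal consists of finitely many
regular bang arcs and unsaturated boundary arcs, with transversal junctions,
and its endpoints lie off the boundary. Under a strong Legendre condition,
positivity of the second variation with respect to the initial point and the
switching times gives strict strong local optimality, with quadratic growth in
the normal case. The controlled vector fields need not commute. Where one
constraint is active and the junctions are simple, the Legendre condition only
asks for the strict form of inequalities given by the maximum principle. An
example shows that this is not enough where two constraints are active. Inside
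such arcs our condition is the strict form of a further inequality, which we
prove to be necessary in the normal case under a constraint qualification.
\end{abstract}

\section{Introduction}
The subject of this paper is the following Mayer problem with state
constraints:
\begin{subequations}\label{eq:pb}
\begin{align}
\text{minimize }\;&\cC(\xi,u):=c_0(\xi(0))+c_f(\xi(T))\\
\text{subject to }\;&\dot\xi(t)=f_0(\xi(t))+\sum_{s=1}^m u_s(t)f_s(\xi(t)),
\qquad u\in L^\infty([0,T],U),\label{eq:dyn}\\
&g_i(\xi(t))\le0,\qquad t\in[0,T],\quad i=1,\dots,q,\label{eq:state}\\
&\xi(0)\in N_0,\qquad \xi(T)\in N_f .
\end{align}
\end{subequations}
The time $T$ is fixed, $U\subset\R^m$ is a compact convex polytope, and
$N_0$, $N_f$ are smooth submanifolds of the state manifold $M$. The vector
fields and the costs are $C^2$, the functions $g_i$ are $C^3$, and $q=0$ is
allowed.

We look for a finite dimensional test ensuring that a reference couple
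$(\wh\xi,\wh u)$ is a \emph{strong local minimizer}, that is, optimal among
the admissible couples with $\xi$ uniformly close to $\wh\xi$. The reference
trajectory is made of \emph{bang arcs}, where the control is a vertex of $U$,
and \emph{boundary arcs}, where it is the feedback that keeps some of the
$g_i$ equal to zero.

Without state constraints and with simple switches only, it is enough to test
the problem obtained by moving the switching times \cite{ASZ02,MO04,OM12}; see
\cite{AM26} for a recent extension to piecewise regular extremals.
Sarychev \cite{Sar97} treated multiple switches under a commutativity
condition. Poggiolini and Spadini \cite{PS10} needed no such condition for one
double switch, with $U=[-1,1]^m$; the minimum time problem is studied in
\cite{PS16,Pog17}. With boundary arcs, the closest results we know concern one
input and one constraint. Maurer and Vossen \cite{MV09} give conditions in
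terms of the switching and junction times. Aronna, Bonnans and Goh
\cite{ABG16}, who also allow singular arcs, use a quadratic form on a function
space. The latter approach is carried over in \cite{ABK19} to a parabolic
problem with several constraints and several inputs whose actions commute.

Here we extend the theorem of \cite{PS10} to problem \eqref{eq:pb}, with any
number of inputs and constraints and with no commutativity assumption. Double
switches belong naturally to this setting. Suppose that $U$ is a box, that
$u_1$ holds the trajectory on $\{g_1=0\}$, and that $u_2$ switches. Then both
switching functions vanish, and $u_1$ jumps as well unless $f_2$ is tangent to
the boundary. So the double switch, which is exceptional in the interior, is
the ordinary switch on a boundary arc, and the bracket $[f_1,f_2]$ cannot be
avoided.

Our hypotheses are Assumptions \ref{ass:struct}--\ref{ass:leg} below. They
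exclude singular arcs, isolated or tangential contacts with the boundary,
saturation of the boundary controls, and contact at $t=0$ or $t=T$. Within
this class we prove the following.
\begin{itemize}
\item Positivity of the second variation of a finite dimensional sub-problem
implies strict strong local optimality. The cost grows quadratically in the
normal case, and the trajectory is isolated in the abnormal one
(Theorem \ref{thm:main}). The theorem of \cite{PS10} is a particular case.
\item In the normal case, if the sub-problem satisfies a constraint
qualification, this positivity is also necessary for quadratic growth.
Moreover the two problems are then equivalent as regards local optimality,
even when the second variation degenerates (Theorem \ref{thm:equiv}).
\item Where two or more constraints are active, positivity of their
multipliers and of the second variation does not imply optimality
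(Example \ref{ex}). Inside such arcs we identify a further necessary
condition, of which our Legendre condition is exactly the strict form
(Theorem \ref{thm:cycles}).
\end{itemize}

The proof in \cite{PS10} inverts the projected flow of the maximized
Hamiltonian. An extremal may leave a boundary arc at any time, so this flow is
not available here. We compare instead each neighbouring trajectory with one
trajectory of the sub-problem. The ingredients are classical: the
transformation of Goh \cite{Goh66}, and the replacement of a control by a
switching control with the same integral. What we show is that the gain in
cost controls the displacement of the final point linearly.

Section \ref{sec:result} contains the assumptions and the main statements.
The sub-problem is studied in Section \ref{sec:second}. In Section
\ref{sec:comp} we prove the comparison and deduce the main theorems. Section
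\ref{sec:cycles} deals with the necessity of the Legendre condition. The
Appendix contains the linear algebra that simplifies this condition in the
most common cases.

\section{The result}\label{sec:result}

\subsection{Notation and regularity}
We regard $M$ as a submanifold of a Euclidean space and extend the data to a
neighbourhood through a smooth retraction. The adjoint covector is extended by
solving its equation in the ambient space. The vector fields are tangent to
$M$, so neither the admissible couples nor the hypotheses below are affected.
We write $[f,h]=Dh\,f-Df\,h$ and, for constant vectors $u,w\in\R^m$,
\[
h_w:=\sum_{s=1}^m w_sf_s,\qquad f_u:=f_0+h_u .
\]

It is convenient to treat the two kinds of constraints together. Write
$U=\{u:\ph_\ell(u)\le0\text{ for all }\ell\}$ with finitely many affine
functions $\ph_\ell$, and call their indices \emph{control labels}. The indices
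$i$ of the constraints \eqref{eq:state} are the \emph{state labels}, and for
them we put $\ph_i(x,u):=\scal{\ud g_i(x)}{f_u(x)}$. For each label,
$\lp_\ell$ is the linear part of $\ph_\ell$ with respect to $u$.

A \emph{mode} at $x$ is a set $A$ of $m$ labels whose linear parts are
independent at $x$. The equations $\ph_\ell=0$, $\ell\in A$, then define near
$x$ a $C^2$ feedback $u^A$ and a vector field $k_A(y):=f_{u^A(y)}(y)$.

Let $(\wh\xi,\wh u)$ be admissible, with endpoints $\wh x_0$, $\wh x_f$. We
suppose that there are times $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T$ and sets
$A_0,\dots,A_N$, with $A_{j-1}\neq A_j$, such that:
\begin{itemize}
\item $A_j$ is a mode at each point of $\wh\xi([\tau_j,\tau_{j+1}])$, and
$\wh u=u^{A_j}(\wh\xi)$ on this arc;
\item $g_i(\wh\xi(t))=0$ if and only if $t\in[\tau_j,\tau_{j+1}]$ for some $j$
with $i\in A_j$;
\item $A_0$ and $A_N$ contain no state label.
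\end{itemize}
We call $\tau_1,\dots,\tau_N$ the \emph{switching times}. At $\tau=\tau_j$ we
fix numberings
\[
A_{j-1}\setminus A_j=\{\ell_1^-,\dots,\ell_p^-\},\qquad
A_j\setminus A_{j-1}=\{\ell_1^+,\dots,\ell_p^+\}.
\]
The replacement of $\ell_\nu^-$ by $\ell_\nu^+$ is an \emph{exchange}, and
$\tau$ is \emph{simple} if $p=1$. Several control components may jump at a
simple switching time. Let $\cA(\tau)$ be the family of the $2^p$ sets
obtained from $A_{j-1}$ by performing some of the exchanges. If $\tau$ is not
a switching time, we set $p=0$ and let $\cA(\tau)$ consist of the current mode.

\begin{assumption}[Transversality]\label{ass:struct}
For every $\tau\in[0,T]$, each $A\in\cA(\tau)$ is a mode at $x=\wh\xi(\tau)$.
At the point $(x,u^A(x))$ we have
\begin{itemize}
\item $\ph_\ell<0$ for each control label $\ell\notin A$ and for each state
label $\ell=\ell_\nu^-\notin A$;
\item $\ph_\ell>0$ for each state label $\ell=\ell_\nu^+\notin A$.
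\end{itemize}
\end{assumption}
If the switching times are simple, this says that the feedback controls meet
no further bound on the closed arcs and that $\wh u$ jumps at each switching
time. The assumption always holds for a bang-bang control in a box, each
exchange being the change of sign of one component.

We assume the Pontryagin Maximum Principle (PMP) in the following form. There
are $p_0\in\{0,1\}$, a Lipschitz covector $\wh\lambda$ and bounded functions
$\eta_i\ge0$, vanishing where $g_i(\wh\xi)<0$, such that
\begin{gather}
\dot{\wh\lambda}=-\wh\lambda\,Df_{\wh u(t)}(\wh\xi)
+\sum_i\eta_i\,\ud g_i(\wh\xi),\label{eq:adj}\\
\wh\lambda(0)|_{T_{\wh x_0}N_0}=p_0\,\ud c_0(\wh x_0),\qquad
\wh\lambda(T)|_{T_{\wh x_f}N_f}=-p_0\,\ud c_f(\wh x_f),\notag
\end{gather}
and $\wh u(t)$ maximizes $u\mapsto\scal{\wh\lambda(t)}{f_u(\wh\xi(t))}$ on $U$
for almost every $t$.

Let $A^\circ(\tau)$ be the set of control labels common to all the modes in
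$\cA(\tau)$, and put
\[
F(\tau):=\{u\in U:\ph_\ell(u)=0\ \ \forall\ell\in A^\circ(\tau)\},\qquad
W(\tau):=\{w\in\R^m:\lp_\ell w=0\ \ \forall\ell\in A^\circ(\tau)\}.
\]
The bounds active at $u^A$ are independent, so $W(\tau)$ is the tangent space
to the face $F(\tau)$.

\begin{assumption}[Regularity]\label{ass:reg}
For every $\tau\in[0,T]$, the set of maximizers of
$u\mapsto\scal{\wh\lambda(\tau)}{f_u(\wh\xi(\tau))}$ on $U$ is $F(\tau)$.
\end{assumption}
In particular
\begin{equation}\label{eq:ann}
\scal{\wh\lambda(\tau)}{h_w(\wh\xi(\tau))}=0\qquad\forall w\in W(\tau).
\end{equation}

Fix $\tau$ and $A\in\cA(\tau)$, and evaluate $u^A$ and the $\lp_\ell$ at
$\wh\xi(\tau)$. Let $K_A$ be the set of the $w\in W(\tau)$ such that
\[
\lp_\ell w\ge0\ \text{ for the control labels }\ell=\ell_\nu^+\in A,\qquad
\lp_\ell w\le0\ \text{ for all other }\ell\in A .
\]
This is a simplicial cone with nonempty interior in $W(\tau)$. Define
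\[
L_A(w,u):=\scal{\wh\lambda(\tau)}{[f_{(u+u^A)/2},h_w](\wh\xi(\tau))}.
\]

\begin{assumption}[Strong Legendre condition]\label{ass:leg}
For every $\tau\in[0,T]$ there is a $C^1$ function $S$ on $W(\tau)$,
positively homogeneous of degree two, such that
\begin{equation}\label{eq:leg}
L_A(w,u)+\ud S(w)(u-u^A)>0
\end{equation}
for all $A\in\cA(\tau)$, $u\in F(\tau)$ and $w\in K_A\setminus\{0\}$.
\end{assumption}
No continuity of $S$ with respect to $\tau$ is required. If $S$ is sought
among quadratic forms, \eqref{eq:leg} is a finite system of linear
inequalities for its coefficients, because it is enough to test the edges of
$K_A$ and the vertices of $F(\tau)$.

For $u=u^A$, condition \eqref{eq:leg} becomes
\begin{equation}\label{eq:basic}
\scal{\wh\lambda(\tau)}{[f_{u^A},h_w](\wh\xi(\tau))}>0\qquad
\forall A\in\cA(\tau),\quad\forall w\in K_A\setminus\{0\}.
\end{equation}
This has a familiar meaning. On an arc with mode $A$ we can write
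$\scal{\wh\lambda}{h_w(\wh\xi)}=\sum\sigma_\ell(t)\lp_\ell w$, where the sum
runs over the control labels of $A$ and the $\sigma_\ell\ge0$ are the
switching functions. Differentiation gives
\[
\scal{\wh\lambda}{[f_{\wh u(t)},h_w](\wh\xi)}
=\sum\dot\sigma_\ell\,\lp_\ell w-\sum\eta_i\,\lp_iw .
\]
Thus $\dot\sigma_\ell$ and $\eta_i$ extend continuously to each closed arc.
For the modes of the reference arcs, \eqref{eq:basic} says that $\eta_i>0$ on
the closed arcs whose mode contains $i$, and that the $\sigma_\ell$ vanish
with nonzero one-sided derivative. PMP gives the corresponding weak
inequalities. When $p\le1$ there are no other modes to consider.

We call an exchange a \emph{reversal} if $\ell_\nu^-$ and $\ell_\nu^+$ are
control labels whose linear parts are proportional on $W(\tau)$. The change of
sign of a component in a box is a reversal. The next result is proved in the
Appendix.

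\begin{proposition}\label{prop:auto}
Under Assumptions \ref{ass:struct} and \ref{ass:reg}, the strong Legendre
condition at $\tau$ is equivalent to \eqref{eq:basic} in each of these cases:
\begin{enumerate}
\item[(i)] $\scal{\wh\lambda(\tau)}{[h_v,h_w](\wh\xi(\tau))}=0$ for all
$v,w\in W(\tau)$;
\item[(ii)] at most one state constraint is active at $\tau$, and all the
exchanges are reversals;
\item[(iii)] at most one state constraint is active at $\tau$, and $p\le1$.
\end{enumerate}
\end{proposition}

\subsection{The finite dimensional sub-problem}
An exchange is \emph{free} if its new label $\ell_\nu^+$ is a control label.
Let $E$ be the set of all the free exchanges. For $z=(x,\ep)$, $\ep\in\R^E$,
close to $\wh z:=(\wh x_0,0)$, we define a couple $(\xi^z,u^z)$ as follows. It
starts at $x$ in the mode $A_0$ and always uses the feedback of its current
mode. Among the exchanges attached to $\tau_j$,
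\begin{itemize}
\item a free exchange $e$ is performed at time $\tau_j+\ep_e$;
\item an exchange whose new label is a state label $i$ is performed at the
first time near $\tau_j$ at which $g_i(\xi^z)$ reaches $0$.
\end{itemize}
With $\Psi(z):=\xi^z(T)$, the sub-problem is
\begin{equation}\tag{FP}
\text{minimize }\ c_0(x)+c_f(\Psi(z))\quad\text{subject to }\
x\in N_0,\quad\Psi(z)\in N_f .
\end{equation}
As in \cite{ASZ02,PS10}, choose $C^2$ extensions $\alpha$ of $p_0c_0$ and
$\beta$ of $p_0c_f$ with $\ud\alpha(\wh x_0)=\wh\lambda(0)$ and
$\ud\beta(\wh x_f)=-\wh\lambda(T)$, and put $J(z):=\alpha(x)+\beta(\Psi(z))$.
We show in Section \ref{sec:second} that the limits
\[
\Psi'(\delta z):=\lim_{h\downarrow0}\frac{\Psi(\wh z+h\,\delta z)-\wh x_f}{h},
\qquad
J''(\delta z):=\lim_{h\downarrow0}\frac{J(\wh z+h\,\delta z)-J(\wh z)}{h^2}
\]
exist. They are piecewise linear and piecewise quadratic respectively, the
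pieces corresponding to the orders of the simultaneous exchanges. The
\emph{second variation} is the restriction of $J''$ to the cone
\[
\cN:=\{\delta z=(\delta x,\ep):\ \delta x\in T_{\wh x_0}N_0,\
\Psi'(\delta z)\in T_{\wh x_f}N_f\}.
\]
We measure the distance between two couples by
\[
\varrho\big((\xi,u),(\wt\xi,\wt u)\big):=\max_{t\in[0,T]}
\Big(|\xi(t)-\wt\xi(t)|+\Big|\int_0^t(u-\wt u)\Big|\Big),
\]
and write $\varrho(\xi,\wt\xi)$ for short.

\begin{theorem}\label{thm:main}
Let $(\wh\xi,\wh u)$ be an extremal as in Section 2.1, satisfying Assumptions
\ref{ass:struct}--\ref{ass:leg}. Suppose that $J''>0$ on
$\cN\setminus\{0\}$. Then there are $c,\delta>0$ such that
\begin{equation}\label{eq:growth}
p_0\big(\cC(\xi,u)-\cC(\wh\xi,\wh u)\big)\ge c\,\varrho(\xi,\wh\xi)^2
\end{equation}
for every admissible couple with $\|\xi-\wh\xi\|_\infty<\delta$. In particular
$(\wh\xi,\wh u)$ is a strict strong local minimizer of \eqref{eq:pb}. If
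$p_0=0$, it is the only admissible couple in this neighbourhood.
\end{theorem}

\begin{remark}
Let $q=0$ and $U=[-1,1]^m$, with one double switch and all the other switches
simple. Then Assumption \ref{ass:reg} is the regularity assumption of
\cite{PS10}, condition \eqref{eq:basic} consists of the two strong bang-bang
Legendre conditions of that paper, and (FP) is its sub-problem. By Proposition
\ref{prop:auto}(ii), Theorem \ref{thm:main} contains the main theorem of
\cite{PS10}.
\end{remark}

Let $N_f$ be given in $M$, near $\wh x_f$, as the zero set of a submersion
$\Phi$. We say that (FP) is \emph{qualified} if $\Phi\circ\Psi$ is a $C^1$
submersion near $\wh z$ on $N_0\times\R^E$. This is trivially true when the
final point is free.

\begin{theorem}\label{thm:equiv}
Let Assumptions \ref{ass:struct}--\ref{ass:leg} hold with $p_0=1$, and let
{\rm(FP)} be qualified. Then:
\begin{enumerate}
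\item[(a)] $(\wh\xi,\wh u)$ is a (strict) strong local minimizer of
\eqref{eq:pb} if and only if $\wh z$ is a (strict) local minimizer of
{\rm(FP)};
\item[(b)] \eqref{eq:growth} holds for some $c,\delta>0$ if and only if
$J''>0$ on $\cN\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\section{The second variation}\label{sec:second}
Only Assumptions \ref{ass:struct} and \ref{ass:reg} are used in this section.
We also need trajectories of the sub-problem that start at an intermediate
time. If $t$ is not a switching time, let $\Sigma_t$ be the common zero set of
the $g_i$ whose labels belong to the reference mode at time $t$. It is a
submanifold near $\wh\xi(t)$, and it is the whole space on a bang arc. For
$y\in\Sigma_t$, let $\Psi_t(y,\ep)$ be the final point of the trajectory that
starts at $y$ at time $t$ and follows the rule of Section 2.2.

A \emph{continuous selection} of finitely many maps is a continuous map that
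agrees with one of them at each point. On a convex set, a continuous selection
of maps with Lipschitz constant $\kappa$ has Lipschitz constant $\kappa$; see
\cite[Chapter 4]{Sch12}.

\begin{lemma}\label{lem:flow}
For $(y,\ep)\in\Sigma_t\times\R^E$ near $(\wh\xi(t),0)$ the following hold,
uniformly for $t$ in a compact set that contains no switching time.
\begin{enumerate}
\item[(a)] The trajectory is well defined and satisfies \eqref{eq:dyn} and
\eqref{eq:state}. The trajectory and the primitive of its control are
Lipschitz functions of $(y,\ep)$ in the uniform norm.
\item[(b)] $\Psi_t$ is a continuous selection of finitely many $C^2$ maps
$\Psi_t^\pi$, all equal to $\wh x_f$ at $(\wh\xi(t),0)$. Each function
$\scal{\wh\lambda(T)}{\Psi_t^\pi(y,\ep)}-\scal{\wh\lambda(t)}{y}$ has a
critical point there.
\item[(c)] If $y,\wt y\in\Sigma_t$ tend to $\wh\xi(t)$ and $\ep\to0$, then
\[
\scal{\wh\lambda(T)}{\Psi_t(\wt y,\ep)-\Psi_t(y,\ep)}
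=\scal{\wh\lambda(t)}{\wt y-y}+o(|\wt y-y|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be a state label that enters the mode at $\tau_j$. Near
$\wh\xi(\tau_j)$, Assumption \ref{ass:struct} shows that $g_i$ increases at a
rate bounded away from zero as long as its exchange is pending, whatever the
current mode. By induction on $j$, the rule defines a unique trajectory, whose
exchange times tend to the reference ones as $(y,\ep)\to(\wh\xi(t),0)$. Each
$g_i$ stays equal to zero while $i$ is in the mode, and it decreases after $i$
is dropped. The remaining constraints hold by continuity.

Fix an order $\pi$ of the exchanges at each switching time. Concatenate the
flows of the fields $k_A$ in this order, allowing negative durations, and
determine the times of the non-free exchanges successively by the implicit
function theorem. The exchange times and the final point $\Psi_t^\pi$ so
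obtained are $C^2$ in $(y,\ep)$. They agree with the true ones on the closed
set where all the durations are nonnegative, and these finitely many sets
cover a neighbourhood. Hence $\Psi_t$ and the true exchange times are
continuous selections of $C^2$ maps, and they are Lipschitz. Gronwall's lemma
completes the proof of (a).

Let $\delta\xi$ be a first variation of the concatenation $\pi$ at
$(\wh\xi(t),0)$. On an arc with mode $A$ it satisfies
$\dot{\delta\xi}=Dk_A\,\delta\xi$, and $\scal{\ud g_i}{\delta\xi}=0$ for
$i\in A$. The differential of $u^A$ takes its values in $W$, so
$\wh\lambda\,Dk_A=\wh\lambda\,Df_{\wh u}$ by \eqref{eq:ann}. By
\eqref{eq:adj}, $\scal{\wh\lambda}{\delta\xi}$ is constant on the arc. At
$\tau_j$ the jump of $\delta\xi$ is a combination of the vectors
$(k_A-k_{A'})(\wh\xi(\tau_j))$ with $A,A'\in\cA(\tau_j)$, and
$\wh\lambda(\tau_j)$ annihilates them by \eqref{eq:ann}. This proves (b).

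In a chart of $\Sigma_t\times\R^E$, the functions in (b) have Lipschitz
constant $O(r)$ on the ball of radius $r$. The same is then true of their
continuous selection, which gives (c).
\end{proof}

\begin{lemma}\label{lem:exp}
The maps $\Psi'$ and $J''$ are well defined and continuous, and
\[
\Psi(\wh z+\delta z)=\wh x_f+\Psi'(\delta z)+o(|\delta z|),\qquad
J(\wh z+\delta z)=J(\wh z)+J''(\delta z)+o(|\delta z|^2).
\]
The Lipschitz constant of $J$ on the ball of radius $r$ about $\wh z$ is
$O(r)$. Moreover, for some $C>0$ and all $z$ near $\wh z$,
\begin{equation}\label{eq:bilip}
C^{-1}|z-\wh z|\le\varrho(\xi^z,\wh\xi)\le C|z-\wh z| .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:flow}(b), $J$ is a continuous selection of finitely many
$C^2$ functions with the same value and with zero differential at $\wh z$.
This gives the Lipschitz bound. The quotient that defines $J''(\delta z)$ is
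bounded and continuous in $h>0$, and it has finitely many cluster values as
$h\downarrow0$. Hence it converges. The quotients are equi-Lipschitz in
$\delta z$ on bounded sets, so the convergence is uniform there. The same
argument applies to $\Psi$.

The upper bound in \eqref{eq:bilip} is Lemma \ref{lem:flow}(a). For the lower
one, let $\ell$ be the new label of a free exchange $e$ attached to $\tau_j$.
Between $\tau_j$ and $\tau_j+\ep_e$, one of $\ph_\ell(u^z)$,
$\ph_\ell(\wh u)$ vanishes, while the other is negative and bounded away from
zero. Integration gives $|\ep_e|\le C\varrho(\xi^z,\wh\xi)$. Finally
$|x-\wh x_0|\le\varrho(\xi^z,\wh\xi)$.
\end{proof}

\section{The comparison of trajectories}\label{sec:comp}
The main theorems follow from the next statement, which involves neither the
cost nor the endpoint constraints.

\begin{theorem}\label{thm:comp}
Under Assumptions \ref{ass:struct}--\ref{ass:leg} there is $\theta_0>0$ with
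the following property. Let $(\xi_n,u_n)$ satisfy \eqref{eq:dyn} and
\eqref{eq:state}, with $\xi_n\to\wh\xi$ uniformly. Then there are
$z_n=(\xi_n(0),\ep_n)\to\wh z$ such that, for large $n$,
\begin{equation}\label{eq:comp}
\scal{\wh\lambda(T)}{\Psi(z_n)-\xi_n(T)}\ge
\theta_0\Big(|\Psi(z_n)-\xi_n(T)|+\varrho(\xi_n,\xi^{z_n})^2\Big).
\end{equation}
\end{theorem}

We fix such a sequence and usually omit the index $n$. The symbol $o(1)$
refers to $n\to\infty$.

First observe that $u_n\to\wh u$ weakly$^*$. Indeed, a weak$^*$ cluster point
$u$ has values in $U$ and satisfies $f_u(\wh\xi)=f_{\wh u}(\wh\xi)$ almost
everywhere. So $u(t)\in F(t)$ by Assumption \ref{ass:reg}, and
$\ph_i(\wh\xi(t),u(t))=0$ for the state labels of the current mode. These
equations force $u=\wh u$.

If $t$ is not a switching time, the forms $\lp_i$ of the current state labels
are a basis of the dual of $W(t)$. Therefore
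\begin{equation}\label{eq:proj}
(y,w)\in\Sigma_t\times W(t)\longmapsto y+h_w(y)
\end{equation}
is a local diffeomorphism at $(\wh\xi(t),0)$, with bounds independent of $t$.
Let $\Pi_t$ be the first component of its inverse, and put
$G(t):=\dist(\xi(t),\Sigma_t)$. At the point $\xi(t)$ the second component of
the inverse is $O(G(t))$.

We use Goh's transformation in the following form.

\begin{lemma}\label{lem:goh}
Let $(\xi,u)$ and $(\wt\xi,\wt u)$ solve \eqref{eq:dyn} in a small ball. Let
$u-\wt u=\dot w+v$, with $\dot w$, $v$ bounded and $w$ small. Then
\[
\rho:=\xi-\wt\xi-h_w(\wt\xi)-\tfrac12(Dh_w\,h_w)(\wt\xi)
\]
satisfies
\begin{equation}\label{eq:goh}
\dot\rho=h_v(\wt\xi)-[f_{\wt u+\dot w/2},h_w](\wt\xi)
+O\big(|\rho|+|w|^2+|v||w|\big).
\end{equation}
\end{lemma}

\begin{proof}
Evaluating the right-hand sides at $\wt\xi$, we have
\begin{align*}
f_u(\xi)-f_{\wt u}(\wt\xi)&=h_{\dot w}+h_v
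+(Df_{\wt u}+Dh_{\dot w}+Dh_v)\,h_w+O(|\rho|+|w|^2),\\
\frac{\ud}{\ud t}\Big(h_w+\tfrac12Dh_w\,h_w\Big)(\wt\xi)
&=h_{\dot w}+Dh_w\,f_{\wt u}
+\tfrac12\big(Dh_{\dot w}\,h_w+Dh_w\,h_{\dot w}\big)+O(|w|^2).
\end{align*}
Subtracting the second line from the first gives \eqref{eq:goh}.
\end{proof}

\subsection{Comparison on a short interval}
Let $\varrho_{[a,b]}$ be defined like $\varrho$, with $[a,b]$ in place of
$[0,T]$.

\begin{lemma}\label{lem:local}
For each $\tau\in[0,T]$ there are $r,\theta,C>0$, independent of the sequence,
with the following property. Let $a=a_n\in[\tau-r,\tau)$ and
$b=b_n\in(\tau,\tau+r]$ stay bounded away from $\tau$, except that $a=0$ if
$\tau=0$ and $b=T$ if $\tau=T$. For large $n$ there are a number $d=d_n\ge0$
and a trajectory $(\wt\xi,\wt u)$ of the sub-problem on $[a,b]$, starting at
$\Pi_a\xi(a)$, such that $d\to0$, the exchange times tend to $\tau$, and
\begin{gather}
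|\Delta|+\int_a^b|\xi-\wt\xi|+\varrho_{[a,b]}(\xi,\wt\xi)^2\le C(d+\Gamma),
\label{eq:loc1}\\
\scal{\wh\lambda(b)}{\Delta}\ge\theta d-C\Gamma .\label{eq:loc2}
\end{gather}
Here $\Delta:=\wt\xi(b)-\Pi_b\xi(b)$ and $\Gamma:=G(a)^2+G(b)^2$.
\end{lemma}

\begin{proof}
We take $r$ so small that $[\tau-r,\tau+r]$ contains none of the points
$\tau_0,\dots,\tau_{N+1}$, except possibly $\tau$. The constants $C$ and
$\theta$ below do not depend on $r$, which is fixed at the end. Write
$x=\wh\xi(\tau)$, $\lambda=\wh\lambda(\tau)$, $F=F(\tau)$, $W=W(\tau)$.

Let $\bar u(t)$ be the point of $F$ nearest to $u(t)$, and put $v:=u-\bar u$.
An affine function that vanishes on $F$ and is positive on $U\setminus F$
dominates a positive multiple of the convex function $\dist(\cdot,F)$ on $U$,
as one checks at the vertices. So Assumption \ref{ass:reg} gives, for small
$\theta>0$,
\begin{equation}\label{eq:v}
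-\scal{\lambda}{h_v(x)}\ge2\theta|v| .
\end{equation}
Since $\wh u(t)\in F$ on $[a,b]$, the left-hand side equals
$\scal{\lambda}{h_{\wh u-u}(x)}$. Hence $\int_a^b|v|\to0$, and
$\int_a^t(\bar u-\wh u)\to0$ uniformly. Reducing $\theta$, we also get from
\eqref{eq:leg}, by homogeneity and compactness,
\begin{equation}\label{eq:leg2}
L_A(w,u')+\ud S(w)(u'-u^A(x))\ge2\theta|w|-C\dist(w,K_A)
\end{equation}
for all $A\in\cA(\tau)$, $u'\in F$ and $w\in W$.

\smallskip\noindent\emph{Step 1: the choice of the exchange times.}
Use \eqref{eq:proj} to write $\xi(a)=\wt\xi(a)+h_{w(a)}(\wt\xi(a))$, with
$\wt\xi(a)\in\Sigma_a$ and $w(a)\in W(a)\subset W$. Then $|w(a)|\le CG(a)$. We
construct $(\wt\xi,\wt u)$ forward in time. For the exchange with new label
$\ell=\ell_\nu^+$, put
\[
\chi_\nu(t):=
\begin{cases}
g_\ell(\wt\xi(t))&\text{if $\ell$ is a state label},\\[1mm]
\lp_\ell w(a)+\int_a^b\ph_\ell(\bar u)-\int_a^t\ph_\ell(\wt u)
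&\text{if $\ell$ is a control label},
\end{cases}
\]
and perform the exchange when $\chi_\nu$ reaches $0$.

By Assumption \ref{ass:struct}, for small $r$ each $\chi_\nu$ increases at a
rate bounded away from zero while its exchange is pending. It is constant
afterwards. The same function computed with the reference data is negative on
$[a,\tau)$ and vanishes at $\tau$. Thus the first exchange occurs at a time
$\tau+o(1)$. At that time all the $\chi_\nu$ are $o(1)$, so the other
exchanges follow within a time $o(1)$. We have obtained a trajectory of the
sub-problem, with $\wt\xi-\wh\xi\to0$ uniformly and $\wt u-\wh u\to0$ in
$L^1$. Let $A(t)$ be its mode, and set
\[
w(t):=w(a)+\int_a^t(\bar u-\wt u)\in W,\qquad d:=\int_a^b(|w|+|v|).
\]
Then $w\to0$ uniformly and $d\to0$. For a control label $\ell=\ell_\nu^+$ we
have $\lp_\ell w(b)=\chi_\nu(b)=0$. Therefore $w(b)\in W(b)$.

\smallskip\noindent\emph{Step 2: proof of \eqref{eq:loc1}.}
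Apply Lemma \ref{lem:goh}. Since $|\rho(a)|\le C\Gamma$ and $\dot w$ is
bounded, Gronwall's lemma and the inequality
$\frac{\ud}{\ud t}|w|^2\le C|w|$ give
\begin{equation}\label{eq:sup}
\sup|\rho|+\sup|w|^2\le C(d+\Gamma).
\end{equation}
This bounds the last two terms of \eqref{eq:loc1}. At time $b$, with
$y:=\Pi_b\xi(b)$, we have
\begin{equation}\label{eq:two}
\xi(b)=y+h_{w_*}(y)=\wt\xi(b)+h_{w(b)}(\wt\xi(b))+\rho_*,
\end{equation}
where $w_*\in W(b)$, $|w_*|\le CG(b)$ and $\rho_*=\rho(b)+O(|w(b)|^2)$. Both
$(y,w_*)$ and $(\wt\xi(b),w(b))$ lie in $\Sigma_b\times W(b)$, and the inverse
of \eqref{eq:proj} is Lipschitz. Hence
\[
|\Delta|+|w_*-w(b)|\le C|\rho_*|\le C(d+\Gamma).
\]
This proves \eqref{eq:loc1}. It also gives
\begin{equation}\label{eq:wb}
|w(b)|^2\le C\Gamma+o(1)\,d .
\end{equation}
Now pair \eqref{eq:two} with $\wh\lambda(b)$. By \eqref{eq:ann} at time $b$,
the difference $h_{w_*}(y)-h_{w(b)}(\wt\xi(b))$ contributes $o(1)|\rho_*|$.
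Since $|\wh\lambda(b)-\lambda|\le Cr$, we obtain
\begin{equation}\label{eq:Delta}
\scal{\wh\lambda(b)}{\Delta}\ge-\scal{\lambda}{\rho(b)}-(Cr+o(1))\,d-C\Gamma .
\end{equation}

\smallskip\noindent\emph{Step 3: $w(t)$ is close to $K_{A(t)}$.}
As long as a control label $\ell$ belongs to $A(t)$, we have
$\frac{\ud}{\ud t}\lp_\ell w=\ph_\ell(\bar u)\le0$. If $\ell=\ell_\nu^-$, then
$\lp_\ell w(a)=0$, and so $\lp_\ell w(t)\le0$. If $\ell=\ell_\nu^+$, then
$\lp_\ell w(b)=0$, and so $\lp_\ell w(t)\ge0$. For a state label $i\in A(t)$
we have $g_i(\wt\xi(t))=0\ge g_i(\xi(t))$. With $\lp_i$ evaluated at $x$, this
yields $\lp_iw\le(Cr+o(1))|w|+C|\rho|$. The cones are simplicial, so
\begin{equation}\label{eq:cone}
\dist(w(t),K_{A(t)})\le(Cr+o(1))|w(t)|+C|\rho(t)| .
\end{equation}

\smallskip\noindent\emph{Step 4: proof of \eqref{eq:loc2}.}
We have $\wt u+\dot w/2=(\bar u+\wt u)/2$, and both $|\wt\xi-x|$ and
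$|\wt u-u^{A(t)}(x)|$ are at most $Cr+o(1)$. From \eqref{eq:goh},
\eqref{eq:v}, \eqref{eq:leg2} and \eqref{eq:cone} we get
\begin{align*}
\frac{\ud}{\ud t}\big(S(w)-\scal{\lambda}{\rho}\big)
&\ge-\scal{\lambda}{h_v(x)}+L_{A(t)}(w,\bar u)
+\ud S(w)\big(\bar u-u^{A(t)}(x)\big)\\
&\qquad-(Cr+o(1))(|w|+|v|)-C|\rho|\\
&\ge(2\theta-Cr-o(1))(|w|+|v|)-C|\rho| .
\end{align*}
Integrate on $[a,b]$. By \eqref{eq:sup}, $\int_a^b|\rho|\le Cr(d+\Gamma)$. By
\eqref{eq:wb}, the terms $S(w(a))$, $S(w(b))$ and $\rho(a)$ are bounded by
$C\Gamma+o(1)d$. Hence
\[
-\scal{\lambda}{\rho(b)}\ge(2\theta-Cr-o(1))\,d-C\Gamma .
\]
Together with \eqref{eq:Delta}, this gives \eqref{eq:loc2} once $r$ is fixed
small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}
Cover $[0,T]$ with the open intervals $(\tau-r,\tau+r)$ of Lemma
\ref{lem:local}, and take a minimal finite subcover, with centres
$s_1<\dots<s_\kappa$. By the choice of the radii, the centres include $0$,
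$T$ and all the switching times. For $1\le k<\kappa$, fix a nondegenerate
compact interval $I_k\subset(s_k,s_{k+1})$ contained in the two intervals
centred at $s_k$ and $s_{k+1}$. These choices do not depend on the sequence.

For each $n$, let $t_k$ be a minimum point of $G$ on $I_k$, and put $t_0=0$,
$t_\kappa=T$, $y_k:=\Pi_{t_k}\xi(t_k)$. No constraint is active at the
endpoints, so $y_0=\xi(0)$, $y_\kappa=\xi(T)$ and $G(0)=G(T)=0$.

Apply Lemma \ref{lem:local} on each interval $[t_{k-1},t_k]$. We get a
trajectory of the sub-problem going from $y_{k-1}$ to $y_k+\Delta_k$, and a
number $d_k$. Let $\wt\xi$ be the possibly discontinuous curve formed by these
pieces, and put $d:=\sum d_k$, $\Gamma:=\sum G(t_k)^2$. For large $n$ we have
$\wt\xi(t)\in\Sigma_t$ on each $I_k$, because the exchange times tend to the
centres. So, by \eqref{eq:loc1},
\[
G(t_k)\le\frac1{|I_k|}\int_{I_k}|\xi-\wt\xi|\le C(d+\Gamma).
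\]
Thus $\Gamma\le C(d+\Gamma)^2$. Both $d$ and $\Gamma$ tend to zero, and
therefore $\Gamma=o(1)\,d$.

Let $\ep$ collect the displacements of the free exchange times of all the
pieces, and put $z:=(\xi(0),\ep)$. Then $z\to\wh z$, and
$\Psi_{t_{k-1}}(y_{k-1},\ep)=\Psi_{t_k}(y_k+\Delta_k,\ep)$. Consequently
\[
\Psi(z)-\xi(T)=\sum_{k=1}^\kappa
\big(\Psi_{t_k}(y_k+\Delta_k,\ep)-\Psi_{t_k}(y_k,\ep)\big).
\]
Let $\theta$ be the least of the constants in \eqref{eq:loc2}. Lemma
\ref{lem:flow}, \eqref{eq:loc1} and \eqref{eq:loc2} give
\[
|\Psi(z)-\xi(T)|\le Cd,\qquad
\scal{\wh\lambda(T)}{\Psi(z)-\xi(T)}\ge(\theta-o(1))\,d .
\]
By Lemma \ref{lem:flow}(a), $\varrho(\wt\xi,\xi^z)\le C\sum|\Delta_k|\le Cd$,
while $\varrho(\xi,\wt\xi)^2\le Cd$ by \eqref{eq:loc1}. Hence
$\varrho(\xi,\xi^z)^2\le Cd$, and \eqref{eq:comp} follows. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:equiv}}
Let $(\xi_n,u_n)$ be admissible couples with $\xi_n\to\wh\xi$ uniformly. Take
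$z_n$ from Theorem \ref{thm:comp} and put $\delta_n:=|\Psi(z_n)-\xi_n(T)|$.
Since $\ud\beta(\wh x_f)=-\wh\lambda(T)$, inequality \eqref{eq:comp} gives
\begin{equation}\label{eq:cost}
\begin{split}
p_0\,\cC(\xi_n,u_n)&=J(z_n)+\beta(\xi_n(T))-\beta(\Psi(z_n))\\
&\ge J(z_n)+(\theta_0-o(1))\,\delta_n+\theta_0\,\varrho(\xi_n,\xi^{z_n})^2 .
\end{split}
\end{equation}
This holds for every choice of the extensions $\alpha$ and $\beta$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the penalty argument of Hestenes \cite{Hes51}, as in
\cite{ASZ02,PS10}. Add $R\dist(\cdot,N_0)^2$ to $\alpha$ and
$R\dist(\cdot,N_f)^2$ to $\beta$. The new functions are again extensions of
the required kind near the endpoints, and $J''(\delta z)$ increases by
\[
R\Big(\dist(\delta x,T_{\wh x_0}N_0)^2
+\dist(\Psi'(\delta z),T_{\wh x_f}N_f)^2\Big).
\]
The expression in parentheses is continuous and vanishes exactly on $\cN$. By
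compactness, for large $R$ the new $J''$ is positive on the whole unit sphere.
Lemma \ref{lem:exp} then gives $J(z)\ge J(\wh z)+c_1\varrho(\xi^z,\wh\xi)^2$
for all $z$ near $\wh z$, with $c_1>0$.

We have $J(\wh z)=p_0\,\cC(\wh\xi,\wh u)$. So \eqref{eq:cost} and the triangle
inequality show that $(\xi_n,u_n)$ satisfies \eqref{eq:growth} for large $n$,
with $c=\frac12\min\{c_1,\theta_0\}$. The sequence was arbitrary, so
\eqref{eq:growth} holds in a uniform neighbourhood of $\wh\xi$. The last two
assertions follow because $\varrho(\xi,\wh\xi)=0$ only if
$(\xi,u)=(\wh\xi,\wh u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
(a) The ``only if'' part follows from Lemma \ref{lem:flow}(a) and
\eqref{eq:bilip}. Conversely, let $\wh z$ be a local minimizer of (FP), and
consider a sequence as above. Since $|\Phi(\Psi(z_n))|\le C\delta_n$, the
qualification provides points $z_n'$, feasible for (FP), with
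$|z_n'-z_n|\le C\delta_n$. By Lemma \ref{lem:exp},
$J(z_n)=J(z_n')+o(1)\delta_n$. So \eqref{eq:cost} gives, for large $n$,
\[
\cC(\xi_n,u_n)\ge J(z_n')+\tfrac12\theta_0\delta_n
+\theta_0\,\varrho(\xi_n,\xi^{z_n})^2\ge\cC(\wh\xi,\wh u).
\]
If the minimum of (FP) is strict, equality forces $z_n=z_n'=\wh z$ and
$(\xi_n,u_n)=(\wh\xi,\wh u)$.

(b) One implication is Theorem \ref{thm:main}. For the other, let
$\delta z\in\cN$. By the qualification there are feasible points
$z_h=\wh z+h\,\delta z+o(h)$. Apply \eqref{eq:growth} to $\xi^{z_h}$, divide
by $h^2$ and use Lemma \ref{lem:exp}. This gives
$J''(\delta z)\ge cC^{-2}|\delta z|^2$.
\end{proof}

\section{The Legendre condition along a boundary arc}\label{sec:cycles}
Let $\tau$ be an interior time of a boundary arc with mode $A$. Write $W$, $K$,
$L$ for $W(\tau)$, $K_A$, $L_A$, and put $u^*:=\wh u(\tau)$. The set
$V:=F(\tau)-u^*$ is a compact convex neighbourhood of $0$ in $W$. A
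\emph{path} is a Lipschitz curve $\gamma:[0,T_\gamma]\to K$ with
$\dot\gamma\in V$. It is a \emph{cycle} if it begins and ends at $0$. Put
\[
I(\gamma):=\int_0^{T_\gamma}L(\gamma,u^*+\dot\gamma)\,\ud t .
\]
Legendre type conditions expressed through cycles occur in Dmitruk's theory of
singular extremals \cite{Dmi99}. The function $S_0$ in the next proof is, up
to sign, a storage function in the sense of Willems \cite{Wil72}.

\begin{theorem}\label{thm:cycles}
Let Assumptions \ref{ass:struct} and \ref{ass:reg} hold, and let $\tau$ be as
above.
\begin{enumerate}
\item[(a)] If $p_0=1$, {\rm(FP)} is qualified and $(\wh\xi,\wh u)$ is a strong
local minimizer, then $I(\gamma)\ge0$ for every cycle.
\item[(b)] The strong Legendre condition holds at $\tau$ if and only if there
is $\theta>0$ such that $I(\gamma)\ge\theta\int|\gamma|$ for every cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) It is enough to treat $s\gamma$ for $0<s<1$, so we may suppose that
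$\dot\gamma$ stays in a compact subset of the interior of $V$. For $y$ near
$x:=\wh\xi(\tau)$, define $R(y):W\to W$ by $\lp_i(y)R(y)=\lp_i(x)$ for the
state labels $i\in A$. Then $R(x)$ is the identity.

For $z$ near $\wh z$ and small $h>0$, put $t_h:=\tau+hT_\gamma$ and modify
$\xi^z$ by using on $[\tau,t_h]$ the feedback
\[
u=u^A(y)+R(y)\,\dot\gamma\big((t-\tau)/h\big).
\]
It takes values in $U$. The modified trajectory $\xi$ satisfies
$g_i(\xi(t))=h\,\lp_i(x)\gamma((t-\tau)/h)\le0$ for $i\in A$, so it is back on
$\Sigma_{t_h}$ at time $t_h$. Continue it by the rule of the sub-problem, and
let $\Psi^h(z)$ be its final point. The map $\Psi^h$ is continuous.

Apply Lemma \ref{lem:goh} with $\wt\xi=\xi^z$, $v=0$ and $w(\tau)=0$. Then
$w(t)=hR(\xi^z(\tau))\gamma((t-\tau)/h)+O(h^2)$, so that $w(t_h)$ and $\rho$
are $O(h^2)$. From \eqref{eq:goh}, \eqref{eq:ann} and Lemma \ref{lem:flow} we
get, as $(h,z)\to(0,\wh z)$,
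\[
\Psi^h(z)-\Psi(z)=O(h^2),\qquad
\scal{\wh\lambda(T)}{\Psi^h(z)-\Psi(z)}=-h^2I(\gamma)+o(h^2).
\]
Choose coordinates on $N_0\times\R^E$ in which $\Phi\circ\Psi$ is a linear
projection. Brouwer's theorem then gives $z_h=\wh z+O(h^2)$ in
$N_0\times\R^E$ with $\Psi^h(z_h)\in N_f$. The corresponding trajectories are
admissible and tend uniformly to $\wh\xi$. Their cost is
\[
J(z_h)+h^2I(\gamma)+o(h^2)=\cC(\wh\xi,\wh u)+h^2I(\gamma)+o(h^2),
\]
and therefore $I(\gamma)\ge0$.

(b) If \eqref{eq:leg} holds, its left-hand side is at least $\theta|w|$ for
some $\theta>0$. Integration along a cycle gives the claimed inequality.
Conversely, for $w\in K$ put
\[
S_0(w):=-\inf\Big\{I(\gamma)-\theta\int|\gamma|:\
\gamma\text{ is a path from $0$ to }w\Big\}.
\]
Any two points $w,w'\in K$ are joined by a straight path on which the
functional in braces has modulus at most $C(|w|+|w'|)|w-w'|$. Closing up paths
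in this way, we see that $S_0$ is finite and that
$|S_0(w)-S_0(w')|\le C(|w|+|w'|)|w-w'|$. The rescaling
$\gamma\mapsto h\gamma(\cdot/h)$ shows that $S_0$ is homogeneous of degree
two. Prolonging a path with a constant velocity gives, at each interior point
$w$ of $K$ where $S_0$ is differentiable,
\begin{equation}\label{eq:S0}
L(w,u^*+v)+\ud S_0(w)v\ge\theta|w|\qquad\forall v\in V .
\end{equation}

It remains to smooth $S_0$. Consider the automorphisms $B$ of $W$ that are at
distance less than $\delta$ from the identity and map $K\setminus\{0\}$ into
the interior of $K$. They form an open set, which is nonempty because $K$ is
simplicial. Let $\psi$ be a smooth probability density with compact support in
this set, and put $S(w):=\int S_0(Bw)\psi(B)\,\ud B$. This is a convolution on
the linear group, so $S$ is smooth on an open cone containing
$K\setminus\{0\}$. It is homogeneous of degree two. For $w\in K\setminus\{0\}$,
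inequality \eqref{eq:S0} holds at $Bw$ for almost every $B$, whence
\[
\ud S(w)v=\int\ud S_0(Bw)Bv\,\psi(B)\,\ud B
\ge-L(w,u^*+v)+(\theta-C\delta)|w| .
\]
Take $\delta<\theta/C$. Finally, multiply $S$ by a cut-off function that is
homogeneous of degree zero and equal to $1$ near $K\setminus\{0\}$. The
product extends to a $C^1$ function on $W$ that satisfies \eqref{eq:leg}.
\end{proof}

The following example shows that Assumption \ref{ass:leg} cannot be replaced
by \eqref{eq:basic} in Theorem \ref{thm:main}, even if all the switching times
are simple.

\begin{example}\label{ex}
Let $\chi:\R\to[0,1]$ be smooth and supported in $(3,4)$, with $\chi(7/2)=1$,
and let $\kappa\ge0$. On $[0,7]$ consider
\[
\dot x_0=1,\qquad\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad
\dot x_3=-x_1-x_2+\kappa\,\chi(x_0)\,x_1u_2,
\]
with $u\in[-1,1]^2$ and the constraints $x_1\le0$, $x_2\le0$. The initial
point is $(0,-1,-2,0)$, the final point is free, and $c_f=x_3+2x_1+x_2$.

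Let each $\wh u_s$ take the values $1,0,-1$ in this order, with switches at
$t=1,5$ for $s=1$ and at $t=2,6$ for $s=2$. PMP holds with $p_0=1$,
$\wh\lambda_0=0$, $\wh\lambda_3=-1$ and $\eta_s=1$ where $x_s=0$. For $s=1,2$
the function $\scal{\wh\lambda}{f_s}=\wh\lambda_s$ vanishes where $x_s=0$ and
has slope $-1$ elsewhere. Thus Assumptions \ref{ass:struct}, \ref{ass:reg} and
condition \eqref{eq:basic} hold. The free exchanges are the two exits from the
boundary, (FP) is qualified, and
\[
J(\wh x_0,\ep)=J(\wh z)+\tfrac12(\ep_1^2+\ep_2^2).
\]
So the second variation is positive for every $\kappa$.

For $\tau\in(3,4)$ the cone $K$ is the negative quadrant, and on it
\[
L(w,u)=|w_1|+|w_2|+\tfrac12\kappa\,\chi(\tau)(w_1u_2-w_2u_1).
\]
If $\kappa<2$, then \eqref{eq:leg} holds with $S=0$ at these times, and
Proposition \ref{prop:auto}(i) applies at all the others. The extremal is then
a strict strong local minimizer. Now let $\tau=7/2$, and let $\gamma$ run
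clockwise around the square $[-1,0]^2$ at unit speed. Then
$I(\gamma)=4-\kappa$. By Theorem \ref{thm:cycles}(a), the extremal is not a
strong local minimizer if $\kappa>4$.
\end{example}

\section{Appendix: Construction of the function $S$}
We prove Proposition \ref{prop:auto}. Since \eqref{eq:basic} is a particular
case of \eqref{eq:leg}, we assume \eqref{eq:basic} and construct $S$.
Evaluating at $\wh\xi(\tau)$, put
\[
\Omega(u)w:=\scal{\wh\lambda(\tau)}{[f_u,h_w]},\qquad
\omega(v,w):=\scal{\wh\lambda(\tau)}{[h_v,h_w]}.
\]
Then $\Omega(u+v)w=\Omega(u)w+\omega(v,w)$. With $v=u-u^A$, the left-hand side
of \eqref{eq:leg} is
\[
\Lambda:=\Omega(u^A)w+\tfrac12\omega(v,w)+\ud S(w)v .
\]
We write $u^\pm:=\wh u(\tau\pm)$.

\medskip\noindent\emph{Case (i).} Take $S=0$. This covers every $\tau$ with
$\dim W(\tau)\le1$.

\medskip\noindent\emph{Case (ii).} Each function
$y_\nu(u):=\ph_{\ell_\nu^-}(u)/\ph_{\ell_\nu^-}(u^+)$ takes values in $[0,1]$
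on $F(\tau)$, because there $\ph_{\ell_\nu^+}$ is a positive multiple of
$y_\nu-1$. Let $i$ be the active constraint, if there is one. The $y_\nu$,
together with $\ph_i$, are affine coordinates on $F(\tau)$. The points $u^A$
are those with $y\in\{0,1\}^p$ and $\ph_i=0$, and all the cones $K_A$ are the
same orthant $K$.

Let $Q$ be the projection of $W(\tau)$ onto $\ker\lp_i$ that preserves the
coordinates $y_\nu$; if no constraint is active, let $Q$ be the identity. Then
$P:=\mathrm{id}-Q$ has rank at most one, so $\omega(Pv,Pw)=0$. With
$S(w):=\frac12\omega(Qw,Pw)$ we find
\[
\Lambda=\Omega(u^A+Qv)\,Pw+\Omega\big(u^A+\tfrac12Qv\big)\,Qw .
\]
Both arguments of $\Omega$ are convex combinations of the points $u^{A'}$,
$A'\in\cA(\tau)$. If $w\in K\setminus\{0\}$, then $Pw$ and $Qw$ belong to $K$
and are not both zero. So $\Lambda>0$ by \eqref{eq:basic}.

\medskip\noindent\emph{Case (iii).} If $p=0$, or no constraint is active, or
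the exchange involves the state label, then $\dim W(\tau)\le1$ and (i)
applies. Otherwise $\dim W(\tau)=2$, a state label $i$ belongs to both modes,
and $\ell^-$, $\ell^+$ are control labels. By (ii), we may suppose that their
linear parts are independent on $W(\tau)$.

Use the coordinates $\ph_{\ell^+}(u)/\ph_{\ell^+}(u^-)$ and
$\ph_{\ell^-}(u)/\ph_{\ell^-}(u^+)$ on the plane of $F(\tau)$, and their
linear parts on $W(\tau)$. Then $F(\tau)$ lies in the positive quadrant,
$u^-=(1,0)$ and $u^+=(0,1)$. The form $\lp_i$ vanishes on $u^+-u^-$. So, for
some $\varsigma=\pm1$, the two cones are
\[
K^-=\{w_2\ge0,\ \varsigma(w_1+w_2)\ge0\},\qquad
K^+=\{w_1\le0,\ \varsigma(w_1+w_2)\ge0\}.
\]
Replacing $w$, $\Omega$, $S(w)$ by $-w$, $-\Omega$, $-S(-w)$ leaves $\Lambda$
unchanged. If we also interchange the two coordinates and the two modes, the
cones keep the above form with $\varsigma$ replaced by $-\varsigma$. Hence we
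may take $\varsigma=1$.

Put $\zeta:=w_1+w_2$ and write $\omega(v,w)=b\,(v_1w_2-v_2w_1)$. By
\eqref{eq:basic}, the numbers
\[
\mu^-:=\Omega(u^-)(1,0),\qquad\mu^+:=\Omega(u^+)(0,1),\qquad
\mu:=\Omega(u^-)(-1,1)=\Omega(u^+)(-1,1)
\]
are positive. They satisfy $\mu^+=\mu^-+\mu-b$. In the two modes we have
\begin{align*}
\Omega(u^-)w&=\mu^-\zeta+\mu w_2\quad\text{on }K^-,& v_1&\ge-1,\quad v_2\ge0,\\
\Omega(u^+)w&=\mu^+\zeta+\mu|w_1|\quad\text{on }K^+,& v_1&\ge0,\quad v_2\ge-1 .
\end{align*}

If $b\le0$, take $S(w)=-\frac b2\,\zeta w_2$. Then
$\Lambda=\Omega(u^\pm)w+|b|\,\zeta v_2$. Therefore
\[
\Lambda\ge\mu^-\zeta+\mu w_2\ \text{ on }K^-,\qquad
\Lambda\ge(\mu^-+\mu)\zeta+\mu|w_1|\ \text{ on }K^+ .
\]

If $b>0$, take $S(w)=\frac b2\big(w_1w_2+\min\{w_1,0\}^2\big)$. Then
$\Lambda=\Omega(u^\pm)w+b\,\zeta_0v_1$, where $\zeta_0:=\min\{\zeta,w_2\}$ is
nonnegative on both cones. Therefore
\[
\Lambda\ge\mu^-(\zeta-\zeta_0)+\mu(w_2-\zeta_0)+\mu^+\zeta_0\ \text{ on }K^-,
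\qquad
\Lambda\ge\mu^+\zeta+\mu|w_1|\ \text{ on }K^+ .
\]
In both cases $\Lambda>0$ for $w\ne0$. \qed

\begin{thebibliography}{99}
\bibitem{AM26} A.~A. Agrachev, M. Motta, Second order optimality conditions
for piecewise regular extremals in optimal control, arXiv:2607.10434.

\bibitem{ASZ02} A.~A. Agrachev, G. Stefani, P. Zezza, Strong optimality for a
bang-bang trajectory, \emph{SIAM J. Control Optim.} 41 (2002), 991--1014.

\bibitem{ABG16} M.~S. Aronna, J.~F. Bonnans, B.~S. Goh, Second order analysis
of control-affine problems with scalar state constraint, \emph{Math. Program.}
160 (2016); arXiv:1411.1719.

\bibitem{ABK19} M.~S. Aronna, J.~F. Bonnans, A. Kr\"oner, State constrained
control-affine parabolic problems II: second order sufficient optimality
conditions, arXiv:1909.05056.

\bibitem{Dmi99} A.~V. Dmitruk, Quadratic order conditions of a local minimum
for singular extremals in a general optimal control problem, \emph{Proc.
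Sympos. Pure Math.} 64, Amer. Math. Soc., 1999.

\bibitem{Goh66} B.~S. Goh, Necessary conditions for singular extremals
involving multiple control variables, \emph{SIAM J. Control} 4 (1966),
716--731.

\bibitem{Hes51} M.~R. Hestenes, Applications of the theory of quadratic forms
in Hilbert space to the calculus of variations, \emph{Pacific J. Math.} 1
(1951), 525--581.

\bibitem{MO04} H. Maurer, N.~P. Osmolovskii, Second order sufficient
conditions for time-optimal bang-bang control, \emph{SIAM J. Control Optim.}
42 (2004), 2239--2263.

\bibitem{MV09} H. Maurer, G. Vossen, Sufficient conditions and sensitivity
analysis for optimal bang-bang control problems with state constraints, in
\emph{System Modeling and Optimization}, Springer, 2009.

\bibitem{OM12} N.~P. Osmolovskii, H. Maurer, \emph{Applications to Regular and
Bang-Bang Control}, SIAM, 2012.

\bibitem{Pog17} L. Poggiolini, Structural stability of bang-bang trajectories
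with a double switching time in the minimum time problem, \emph{SIAM J.
Control Optim.} 55 (2017), 3779--3798.

\bibitem{PS10} L. Poggiolini, M. Spadini, Bang--bang trajectories with a
double switching time: sufficient strong local optimality conditions,
arXiv:1010.1149.

\bibitem{PS16} L. Poggiolini, M. Spadini, Bang--bang trajectories with a
double switching time in the minimum time problem, \emph{ESAIM Control Optim.
Calc. Var.} 22 (2016).

\bibitem{Sar97} A.~V. Sarychev, First- and second-order sufficient optimality
conditions for bang-bang controls, \emph{SIAM J. Control Optim.} 35 (1997),
315--340.

\bibitem{Sch12} S. Scholtes, \emph{Introduction to Piecewise Differentiable
Equations}, Springer, 2012.

\bibitem{Wil72} J.~C. Willems, Dissipative dynamical systems. Part I: general
theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.
\end{thebibliography}

\end{document}
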